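# Running Time Cost of Combining a Nuclear Norm with a Box: Lower Bounds and Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of singular value decompositions (SVDs) needed to impose an entrywise bound together with a nuclear norm constraint or penalty. The lower bounds are for worst-case inputs. They apply to methods that alternate entrywise maps with matrix algebra, including singular value thresholding. Consider the parameter set of 1-bit matrix completion, with smaller dimension $d$ and rank parameter $1\le r\le d/256$. Projecting onto it to a small fixed relative error takes $\Theta(\sqrt{d/r})$ alternations if $r\ge d^{1/3}$, and $\Omega(d^{1/3})$ otherwise. For the proximal problem of causal panel estimation, with penalty $\lambda$ and entry bound $\alpha$, the optimal squared error after $k$ alternations has order $\lambda^2d/k^2$, provided $k\le d/2000$ and $\lambda\le\alpha\sqrt{d/k}$.

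*Key words*: lower bounds, nuclear norm, ADMM, 1-bit matrix completion, computational efficiency

## 1. Introduction

The standard estimators for 1-bit matrix completion (Davenport et al. 2014) and causal panel data (Athey et al. 2021) control both the entries and the nuclear norm of a matrix. Either requirement alone is easy to enforce, the first by clipping and the second by one SVD.

Chen (n.d.) computes these estimators with a double loop and tracks how the iteration counts enter the statistical error. The inner loop, an ADMM, enforces the two requirements together, and that paper identifies it as a possible bottleneck. For 1-bit matrix completion, its guaranteed squared relative error after $k$ SVDs is of order $d_1d_2/k$. The factor $d_1d_2$ comes from a bound on the angle at which the two constraint sets meet.

We ask how far such guarantees can be improved. The usual lower bounds of convex optimization do not answer this, because they are free to design the functions and sets. Here the box and the nuclear norm are fixed and known, and only the input matrix varies.

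### 1.1. Our Results

Let $d=\min\{d_1,d_2\}$, $r\ge1$, $\tau=\alpha\sqrt{rd_1d_2}$, and
$$C_1=[-\alpha,\alpha]^{d_1\times d_2},\qquad C_2=\{X:\|X\|_*\le\tau\}.$$
The inner problem is to compute
$$P^*=\arg\min_{P\in C_1}\ \tfrac12\|P-P_0\|^2+h(P).\tag{1}$$
In the *projection problem*, $h$ is zero on $C_2$ and infinite elsewhere. In the *proximal problem*, $h=\lambda\|\cdot\|_*$ with $\lambda>0$.

The table omits constants and treats the ADMM step size as fixed. Its lower bounds assume $r\le d/256$ and $1\le k\le d/2000$ where these parameters occur. Those in the last two rows hold for the $k$-round methods of Definition 1.

| Quantity | Chen (n.d.) | Upper bound | Lower bound |
|---|---|---|---|
| Geometric constant | $d_1d_2$ | $d/r$ | $d/r$ |
| Projection, squared relative error | $d_1d_2/k$ | $\dfrac{d}{rk^2}$ | $\min\Big\{1,\dfrac{d}{(r+k)k^2}\Big\}$ |
| Proximal problem, squared error | $\dfrac{\lVert P_0-P^*\rVert^2+\lambda^2d}{k}$ | $\dfrac{\lambda^2d}{k^2}$ | $\min\Big\{\lambda^2,\dfrac{\alpha^2d}{k}\Big\}\dfrac{d}{k^2}$ |

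This determines the optimal rate of projection for $k\le r$, and that of the proximal problem for $\lambda\le\alpha\sqrt{d/k}$. Outside these ranges a gap remains. We also show that the ADMM itself needs order $d/r$ iterations.

Removing the inner loop does not remove the difficulty. For the logistic link with $\alpha=r=1$, we construct fully observed binary data on which any feasible output of a $k$-round method has a likelihood gap of order at least $k^{-3}$ per observation. This holds for $k$ up to order $d^{1/6}$.

All of these are bounds on optimization error for worst-case inputs. We do not prove a lower bound on statistical risk.

### 1.2. Related Literature

Agarwal et al. (2012) and Oymak et al. (2018) relate iteration counts to statistical error, treating an exact projection as one step. We study the cost of that step.

The algorithm behind our upper bounds is due to Beck and Teboulle (2014); see also Chambolle and Pock (2015). On that side, our contribution is the sharp size of the dual variable.

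Nesterov (2004), Woodworth and Srebro (2016) and Ouyang and Xu (2021) prove lower bounds with specially designed chains, along which information advances one link per iteration. We build such a chain from the faces of the box and of the nuclear norm ball.

To keep an SVD from carrying information along the whole chain, we use the parity gadgets of Cai et al. (1992), in the slowly propagating form introduced by Fürer (2001). Our rounds are essentially those of the walk refinement of Lichter et al. (2019), who proved that linearly many rounds can be needed to distinguish two graphs. Related closures are used to reduce convex programs by Grohe et al. (2014) and Permenter and Parrilo (2020). The new step here is quantitative: we make the solution of (1) depend on the hidden parities strongly enough to match the upper bounds in the ranges above.

### 1.3. Organization of the Paper

Section 2 gives the class of methods, the algorithm and the chain. Section 3 treats 1-bit matrix completion, and Section 4 treats panel data. Section 5 lists open questions. The proofs follow the references.

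### 1.4. Notation and Definition

We write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_{op}$ and $\|\cdot\|_\infty$ for the Frobenius, nuclear, operator and entrywise maximum norms. The letter $c$ denotes positive absolute constants, and $\lesssim,\gtrsim$ hide such constants. The matrix $X\oplus X'$ is block diagonal, padded with zeros to size $d_1\times d_2$. We write $\mathbf J$ for an all-ones matrix and $\mathbf H_p$ for a $\pm1$ Hadamard matrix whose order $p$ is a power of two.

If $X=UDV^T$ is a compact SVD, let $\operatorname{pol}X=UV^T$. We use the following standard equivalent statements (Watson 1992):

- $\Lambda\in\lambda\,\partial\|X\|_*$.
- $\|\Lambda\|_{op}\le\lambda$ and $\langle\Lambda,X\rangle=\lambda\|X\|_*$.
- $\Lambda=\lambda\operatorname{pol}X+W$, where $\|W\|_{op}\le\lambda$, $U^TW=0$ and $WV=0$.

Let $N_C(P)$ be the normal cone of $C$ at $P$. A *dual solution* of (1) is a pair $\Lambda_1\in N_{C_1}(P^*)$, $\Lambda_2\in\partial h(P^*)$ with $\Lambda_1+\Lambda_2=P_0-P^*$. One exists because $0$ is interior to $C_1$ and $C_2$. Conversely, such a pair certifies that $P^*$ solves (1).

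## 2. General Framework

### 2.1. Counting Rounds

Identify $X\in\mathbb R^{d_1\times d_2}$ with the square matrix $\begin{pmatrix}0&X\\0&0\end{pmatrix}$ of order $d_1+d_2$. For a set $\mathcal M$ of square matrices of this order, define two closures.

- $\operatorname{Ent}(\mathcal M)$ consists of all matrices $\psi(X_1,\dots,X_l)$, where $X_i\in\mathcal M$ and an arbitrary function $\psi:\mathbb R^l\to\mathbb R$ is applied entrywise.
- $\operatorname{Alg}(\mathcal M)$ is the smallest linear space containing $\mathcal M$ that is closed under products and transposes.

**DEFINITION 1 ($k$-round method).** Let
$$\mathcal M_0(P_0)=\operatorname{Ent}\{P_0,\ \mathbf J_{d_1\times d_2},\ \operatorname{diag}(I,0),\ \operatorname{diag}(0,I)\},\qquad \mathcal M_{k+1}(P_0)=\operatorname{Ent}(\operatorname{Alg}(\mathcal M_k(P_0))).$$
A *$k$-round method* maps each input $P_0$ to a $d_1\times d_2$ matrix in $\mathcal M_k(P_0)$.

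REMARK 1. By polynomial interpolation, $\operatorname{Alg}\{X\}$ contains $U\varphi(D)V^T$ for every function $\varphi$. A single round therefore allows any number of singular value thresholdings, projections onto $C_2$, products and pseudoinverses. It then allows any number of clippings and gradients of entrywise losses. Thresholds and step sizes may depend on the input in any way. In particular, $k$ iterations of ADMM, Dykstra's method, primal-dual splitting or their accelerated versions form a $k$-round method.

REMARK 2. The definition excludes operations that distinguish rows or columns by their indices or at random. Examples are coordinate methods, random sketches, and breaking ties among equal singular values. It also excludes solving a general linear system in the $d_1d_2$ entries in one step, as interior point methods do.

### 2.2. Template Algorithm

ALGORITHM 2.1 (Beck and Teboulle 2014). Start from $\Lambda^0=\bar\Lambda^1=0$ and $\theta_1=1$. For $j\ge1$, set
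$$V^j=\bar\Lambda^j+\operatorname{Proj}_{C_1}(P_0-\bar\Lambda^j),\qquad \Lambda^j=V^j-\operatorname{Prox}_h(V^j),$$
$$\theta_{j+1}=\frac{1+\sqrt{1+4\theta_j^2}}2,\qquad \bar\Lambda^{j+1}=\Lambda^j+\frac{\theta_j-1}{\theta_{j+1}}(\Lambda^j-\Lambda^{j-1}).$$
After $k$ steps, return $\hat P^k=\operatorname{Proj}_{C_1}(P_0-\Lambda^k)$.

This is a $k$-round method with one SVD per round. Its guarantee is known.

**PROPOSITION 2.1.** *For every dual solution, $\|\hat P^k-P^*\|\le2\|\Lambda_2\|/(k+1)$.*

### 2.3. The Chain

Fix $m\ge3$ and read the index $j$ modulo $m$. Split the coordinates of $\mathbb R^{6m}$ into $m$ *link cells* of size four and $m$ *anchor cells* of size two.

- Index link cell $j$ by $(\xi_1,\xi_2)\in\{\pm1\}^2$. Let $e_j,a_j,b_j,y_j$ equal $\frac12,\frac12\xi_1,\frac12\xi_2,\frac12\xi_1\xi_2$ on this cell and zero elsewhere.
- Index anchor cell $j$ by $\xi\in\{\pm1\}$. Let $g_j,f_j$ equal $1/\sqrt2,\xi/\sqrt2$ on this cell and zero elsewhere.

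These vectors form an orthonormal basis. Put $u_j=(b_j+a_{j+1})/\sqrt2$ and $v_j=(b_j-a_{j+1})/\sqrt2$, and define
$$\begin{aligned}
A&=\sum_j\big(2e_je_j^T-2y_jy_j^T+4e_je_{j+1}^T+4e_{j+1}e_j^T+2g_jg_j^T\big),\\
Q&=\sum_j\big(u_jf_j^T+f_jv_j^T\big),\\
Z&=\sum_j\big(a_ja_j^T+b_jb_j^T\big)=\sum_j\big(u_ju_j^T+v_jv_j^T\big).
\end{aligned}$$

The matrix $A$ has entries in $\{0,1\}$. It equals one on the blocks joining neighboring link cells and on the diagonal anchor blocks. Within a diagonal link block, it equals one exactly where $\xi_1\xi_1'\ne\xi_2\xi_2'$. The matrices $4Q$ and $2Z$ have entries in $\{0,\pm1\}$, and the supports of $A$, $Q$ and $Z$ are disjoint. Also $\|A\|_{op}=10$, $\|A\|_*\le14m$, and $A$ has $44m$ nonzero entries.

Our inputs use several copies of these cells among the rows and among the columns. Every remaining row or column is a cell of size one. Color the resulting basis of $\mathbb R^{d_1+d_2}$ as follows, identically in every copy.

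| Color | Basis vectors |
|---|---|
| neutral | the constant vector of each cell |
| parity $j$ | $y_j$, among rows or columns |
| left $j$ | $b_j,a_{j+1}$ among rows, and $f_j$ among columns |
| right $j$ | $b_j,a_{j+1}$ among columns, and $f_j$ among rows |

At *stage $l\geq 0$*, merge left $j$ with right $j$ for $-l\le j\le l$. Let $\mathcal S_l$ be the span of the matrices $xx'^T$, where $x$ and $x'$ are basis vectors with the same color at stage $l$.

The matrices $A$, $Q$, $u_0u_0^T$, $u_jf_j^T$, $v_jf_j^T$ and $f_ju_j^T$ lie in $\mathcal S_0$. If $X\in\mathcal S_l$, then $(T\otimes X)\oplus X'\in\mathcal S_l$ for all $T$ and $X'$, where $T$ acts on the copies.

**LEMMA 1 (One Link per Round).** *We have $\operatorname{Alg}(\mathcal S_l)=\mathcal S_l$ and $\operatorname{Ent}(\mathcal S_l)\subset\mathcal S_{l+1}$. The inclusion holds even if a different function is applied on each pair of cells. If $m=4k+10$ and $P_0\in\mathcal S_1$, then*
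$$\mathcal M_k(P_0)\subset\mathcal S_{k+2},\qquad \operatorname{dist}\big((T\otimes Z)\oplus0,\ \mathcal S_{k+2}\big)=\sqrt m\,\|T\|\quad\text{for every }T.\tag{2}$$

The next lemma supplies optimality certificates for solutions that contain $Z$.

**LEMMA 2 (Dual Certificate).** *Let $\lambda,\varepsilon>0$ and $\kappa\ge0$ satisfy $\kappa+\lambda\varepsilon\le\lambda/(4m)$, and put $P_\varepsilon=A+4Q+4\varepsilon Z$. Then $\|P_\varepsilon\|_\infty=1$ and $\|P_\varepsilon\|_*\le32m$. There are matrices $\Lambda_1,\Lambda_2$ such that*
$$0\le\Lambda_1\le\lambda A\ \text{ entrywise},\qquad \Lambda_2\in\lambda\,\partial\|P_\varepsilon\|_*,\qquad \kappa Z+\Lambda_1+\Lambda_2\in\mathcal S_0 .$$
*In particular, $\Lambda_1$ is normal to the unit box at $P_\varepsilon$.*

### 2.4. Remark

The active entries of the box tie the coefficient of $a_ja_j^T$ to that of $b_jb_j^T$. A zero singular value then ties the latter to the coefficient of $a_{j+1}a_{j+1}^T$. A force applied at $j=0$ therefore moves the solution in the direction $Z$ along the entire chain. Each round propagates this motion by only one link.

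## 3. Application to 1 Bit Matrix Completion

In Sections 3.1 and 3.2, $P^*=\operatorname{Proj}_{C_1\cap C_2}(P_0)$.

### 3.1. Geometry Bound

The geometric constant of Chen (n.d., Lemma 1) can be written as
$$C(C_1,C_2)=\sup\frac{2}{\|n_1+n_2\|^2},$$
where the supremum is over $P\in C_1\cap C_2$ and unit vectors $n_i\in N_{C_i}(P)$. It is bounded there by $d_1d_2/2$.

**THEOREM 1.** *We have $C(C_1,C_2)\le2d/r$, and every dual solution satisfies $\|\Lambda_2\|^2\le(d/r)\|P_0-P^*\|^2$.*

*If $r\le d/256$, then $C(C_1,C_2)\ge cd/r$. Moreover, for some $P_0\notin C_1\cap C_2$, every dual solution satisfies $\|\Lambda_2\|^2\ge c(d/r)\|P_0-P^*\|^2$.*

### 3.2. Optimization Convergence

The ADMM of Chen (n.d., Algorithm 2.2) starts from $P^0=P_0$ and $U_1^0=U_2^0=0$. With step size $\beta>0$ and $i=1,2$, it iterates
$$\begin{aligned}
W_i^{k+1}&=\operatorname{Proj}_{C_i}(P^k-U_i^k/\beta),\\
P^{k+1}&=\arg\min_P\ \|P-P_0\|^2+\tfrac\beta2\textstyle\sum_i\|W_i^{k+1}-P+U_i^k/\beta\|^2,\\
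U_i^{k+1}&=U_i^k+\beta(W_i^{k+1}-P^{k+1}).
\end{aligned}\tag{3}$$

**THEOREM 2 (ADMM).** *Let $r\le d/256$ and $\beta>0$. There is $P_0\notin C_1\cap C_2$ such that the iterates $P^k$ with $k\le cd/(\beta r)$, and all their averages, are at distance at least $\frac12\|P_0-P^*\|$ from $P^*$.*

REMARK 3. For $\beta\le6/17$, inserting Theorem 1 into Proposition 3.2 of Chen (n.d.) shows that $O(d/(\beta r))$ iterations halve the error. By Theorem 2 this order is exact.

The next theorem covers all methods in Definition 1.

**THEOREM 3 (Projection).** *For every $P_0$ and $k\ge1$, Algorithm 2.1 satisfies*
$$\|\hat P^k-P^*\|^2\le\frac{4d}{r(k+1)^2}\|P_0-P^*\|^2 .$$
*If $r\le d/256$ and $1\le k\le d/2000$, there is $P_0\notin C_1\cap C_2$ on which the output $X$ of every $k$-round method satisfies*
$$\|X-P^*\|^2\ge c\min\Big\{1,\frac{d}{(r+k)k^2}\Big\}\|P_0-P^*\|^2 .$$

REMARK 4. Returning $P_0$ gives relative error one. Under the conditions of the theorem, the optimal squared relative error for $k\le r$ therefore has order $\min\{1,d/(rk^2)\}$. Reaching a sufficiently small fixed relative error takes $\Theta(\sqrt{d/r})$ rounds when $d^{1/3}\le r\le d/256$. For smaller $r$ it takes $\Omega(d^{1/3})$ rounds.

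REMARK 5. Relative error is the criterion used in Proposition 3.2 of Chen (n.d.). The hard input in Theorem 3 lies very close to the feasible set, at a distance that is inverse polynomial in $d$. In Theorem 4 below, the error per observation does not shrink with $d$.

### 3.3. Overall Result

We now turn to the estimator itself. Take the logistic link, $\alpha=r=1$ and $d_1=d_2=d$, and let all $n=d^2$ entries of $Y\in\{\pm1\}^{d\times d}$ be observed. The estimator $X^*$ minimizes
$$F_Y(X)=\sum_{i,j}\log(1+e^{-Y_{ij}X_{ij}})$$
over $C_1\cap C_2$. The approximate optimality conditions of Chen (n.d., equation (21)) include
$$F_Y(X)\le F_Y(X^*)+\delta,\qquad\|X\|_\infty\le1+\delta_1,\qquad\|X\|_*\le d+\delta_2,\tag{4}$$
with $\delta,\delta_1,\delta_2\ge0$.

**THEOREM 4 (Likelihood).** *In this setting, let $1\le k\le cd^{1/6}$. There is $Y\in\{\pm1\}^{d\times d}$ such that, whenever the output of a $k$-round method on input $Y$ satisfies (4),*
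$$\frac\delta n+\frac1k\Big(\delta_1+\frac{\delta_2}d\Big)\ge\frac c{k^3}.$$

REMARK 6. Here Theorem 2 of Chen (n.d.) bounds the statistical error of a feasible point by $O(d^{-1/2})+\delta/n$. Guaranteeing a feasible point with $\delta/n=O(d^{-1/2})$ on every data set requires $\Omega(d^{1/6})$ rounds. By contrast, $F_Y$ has curvature between $1/10$ and $1/4$ on the box, so $O(\log d)$ gradient steps with exact projections would suffice. The polynomial cost comes from combining the two constraints.

## 4. Application to Causal Inference for Panel Data

Now $h=\lambda\|\cdot\|_*$. In the notation of Chen (n.d., Section 4), $(d_1,d_2)=(N,T)$ and $\alpha=L_{\max}$, and our $\lambda$ is the quantity written there as $\lambda|\mathcal O|/2$.

**THEOREM 5 (Proximal Problem).** *For every $P_0$ and $k\ge1$, Algorithm 2.1 satisfies*
$$\|\hat P^k-P^*\|^2\le\frac{4\lambda^2d}{(k+1)^2}.$$
*For all $\alpha,\lambda>0$ and $1\le k\le d/2000$, there is $P_0$ on which the output $X$ of every $k$-round method satisfies*
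$$\|X-P^*\|^2\ge c\min\Big\{\lambda^2,\frac{\alpha^2d}k\Big\}\frac d{k^2}.$$

REMARK 7. Relative to Proposition 4.2 of Chen (n.d.), a change of algorithm removes the terms involving $P_0$ and improves $1/k$ to $1/k^2$. When $\lambda\le\alpha\sqrt{d/k}$ and $k\le d/2000$, no $k$-round method improves the result by more than a constant.

REMARK 8. If no unit is treated, the panel estimator is exactly (1) with $P_0=Y$. The lower bound thus also applies to computing that estimator.

## 5. Discussion

The geometric constant has order $d/r$ throughout $1\le r\le d/256$. In the ranges identified above, an accelerated method with one SVD per iteration is optimal up to constants, even against methods allowed unlimited matrix algebra in each round.

Three gaps remain. For $r<d^{1/3}$, we place the number of rounds needed for projection only between orders $d^{1/3}$ and $\sqrt{d/r}$. The loss arises because each link of our chain needs its own low-rank offset. The bounds in Theorem 5 separate when $\lambda\gg\alpha\sqrt{d/k}$. Finally, we do not know whether the exponent $3$ in Theorem 4 is optimal, or whether a similar bound holds for typical data from the statistical model.

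## References

Agarwal A, Negahban S, Wainwright MJ (2012) Fast global convergence of gradient methods for high-dimensional statistical recovery. *Annals of Statistics* 40(5):2452–2482.

Athey S, Bayati M, Doudchenko N, Imbens G, Khosravi K (2021) Matrix completion methods for causal panel data models. *Journal of the American Statistical Association* 116:1716–1730.

Beck A (2017) *First-Order Methods in Optimization* (SIAM).

Beck A, Teboulle M (2014) A fast dual proximal gradient algorithm for convex minimization and applications. *Operations Research Letters* 42(1):1–6.

Cai JY, Fürer M, Immerman N (1992) An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12(4):389–410.

Chambolle A, Pock T (2015) A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI Journal of Computational Mathematics* 1:29–54.

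Chen R (n.d.) Interplay between statistical accuracy and running time cost: A framework and cases. Manuscript submitted to *Operations Research*.

Davenport MA, Plan Y, van den Berg E, Wootters M (2014) 1-bit matrix completion. *Information and Inference* 3(3):189–223.

Fürer M (2001) Weisfeiler-Lehman refinement requires at least a linear number of iterations. *ICALP*.

Grohe M, Kersting K, Mladenov M, Selman E (2014) Dimension reduction via colour refinement. *ESA*.

Lichter M, Ponomarenko I, Schweitzer P (2019) Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. *LICS*.

Nesterov Y (2004) *Introductory Lectures on Convex Optimization* (Kluwer).

Ouyang Y, Xu Y (2021) Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming* 185:1–35.

Oymak S, Recht B, Soltanolkotabi M (2018) Sharp time–data tradeoffs for linear inverse problems. *IEEE Transactions on Information Theory* 64(6):4129–4158.

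Permenter F, Parrilo PA (2020) Dimension reduction for semidefinite programs via Jordan algebras. *Mathematical Programming* 181:51–84.

Vershynin R (2018) *High-Dimensional Probability* (Cambridge University Press).

Watson GA (1992) Characterization of the subdifferential of some matrix norms. *Linear Algebra and its Applications* 170:33–45.

Woodworth B, Srebro N (2016) Tight complexity bounds for optimizing composite objectives. *NIPS*.

# Proofs of Statements

We prove the theorems first, beginning with the overall result, and then the statements of Section 2. By scaling, we take $\alpha=1$ throughout. Two auxiliary matrices are used repeatedly.

**Filling the nuclear norm budget.** Suppose $r\le d/256$. Let $\ell$ be the power of two in $[64r,128r)$, and let $m_i=\lfloor d_i/(2\ell)\rfloor\ge d_i/(4\ell)$. Define
$$R=(\ell m_1m_2)^{-1/2}\,\mathbf H_\ell\otimes\mathbf J_{m_1\times m_2}.$$
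This matrix has at most $d_1/2$ rows and $d_2/2$ columns. It has $\ell$ nonzero singular values, all equal to one, and $\|R\|_\infty\le4\sqrt{\ell/(d_1d_2)}$.

For a square matrix $X$ of order at most $d/2$ with $\|X\|_*\le d/2$, put
$$X^+=X\oplus\omega R,\qquad\omega=(\tau-\|X\|_*)/\ell .$$
Then $\omega\ge1$, $\|X^+\|_*=\tau$, and $\|\omega R\|_\infty\le4\sqrt{r/\ell}\le\frac12$.

**A rank-two offset.** For $q\ge2$, let $s=q^{-2}$ and $\Gamma_{xx'}=\cos(\pi(x-x')/q)$ for $1\le x,x'\le q$. The vectors $(\cos(\pi x/q))_x$ and $(\sin(\pi x/q))_x$ are orthogonal and have squared length $q/2$. Hence $\Gamma=\frac q2\Pi$ for an orthogonal projector $\Pi$ of rank two. Also
$$\Gamma_{xx}=1,\qquad|\Gamma_{xx'}|\le\cos(\pi/q)\le1-2s\quad(x\ne x').\tag{EC.1}$$

## EC.1. Proof of Theorem 4

Let $m=4k+10$ and $p=\lfloor d/(64m)\rfloor$. If the constant in $1\le k\le cd^{1/6}$ is small enough, then $d\ge256$ and $p\ge d/(128m)$. Since $r=1$, we have $\ell=64$ and $\tau=d$.

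**Fractional data.** Apply Lemma 2 with $\lambda=1/10$, $\varepsilon=1/(100m)$ and $\kappa=2\tanh\varepsilon$. Its hypothesis holds because $2.1\varepsilon\le1/(40m)$. With $\mathbf J=\mathbf J_{p\times p}$, set
$$X^\circ=(\mathbf J\otimes P_\varepsilon)^+,\qquad G_1=(\mathbf J\otimes\Lambda_1)\oplus0,\qquad G_2=(\mathbf J\otimes\Lambda_2)\oplus p\lambda R,$$
$$\bar Y=\tanh(X^\circ/2)+G_1+G_2,$$
where $\tanh$ acts entrywise.

The entries of $G_1$ and $G_2$ are at most $\lambda$ in absolute value, so $\|\bar Y\|_\infty\le1$. The supports of $A,Q,Z$ are disjoint, so
$$\tanh(P_\varepsilon/2)=\tanh(\tfrac12)(A+4Q)+\kappa Z.$$
Lemma 2 now gives $\bar Y\in\mathcal S_0$.

For binary $Y$,
$$F_Y(X)=\sum_{i,j}\log(2\cosh(X_{ij}/2))-\tfrac12\langle Y,X\rangle .$$
Define $F_{\bar Y}$ by the same formula. Then $\nabla F_{\bar Y}(X^\circ)=-\frac12(G_1+G_2)$.

**Binary data.** For each pair consisting of a row cell and a column cell, draw an independent uniform threshold from $[-1,1]$. On that block, let $Y_{ij}=1$ if $\bar Y_{ij}$ is at least the threshold, and $Y_{ij}=-1$ otherwise. Then $\mathbb EY=\bar Y$, and $Y\in\mathcal S_1$ by Lemma 1.

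Splitting by position within the blocks writes $Y-\bar Y$ as a sum of $16$ matrices. Each has independent centered entries bounded by $2$, and such a $d\times d$ matrix has expected operator norm $O(\sqrt d)$ (Vershynin 2018, Theorem 4.4.5). Fix a realization with $\|Y-\bar Y\|_{op}\lesssim\sqrt d$.

**The gap.** Let $X\in\mathcal M_k(Y)$ satisfy (4). We may assume $\delta_1\le1$ and $\delta_2\le d$, since otherwise the conclusion is immediate. By (2),
$$\|X-X^\circ\|^2\ge16\varepsilon^2p^2m\gtrsim d^2/m^3 .$$

The matrix $G_1$ is nonnegative and supported where $X^\circ=1$, and $G_2\in p\lambda\,\partial\|X^\circ\|_*$. Therefore
$$\langle G_1+G_2,X-X^\circ\rangle\le44\lambda mp^2\delta_1+p\lambda\delta_2\le\frac{d^2}m\Big(\delta_1+\frac{\delta_2}d\Big).$$

On $[-2,2]$, the function $\log(2\cosh(x/2))$ has second derivative at least $1/10$. Since $X^\circ$ is feasible and $\|X-X^\circ\|_*\le3d$,
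$$\delta\ge F_Y(X)-F_Y(X^\circ)\ge\frac{\|X-X^\circ\|^2}{20}-\frac{d^2}{2m}\Big(\delta_1+\frac{\delta_2}d\Big)-\frac{3d}2\|Y-\bar Y\|_{op}.$$
The last term is $O(d^{3/2})$. It is at most half of the first term when $k\le cd^{1/6}$ and $c$ is small. Dividing by $n=d^2$ proves the theorem. ∎

## EC.2. Proof of Theorem 5

Every dual solution has $\|\Lambda_2\|\le\sqrt d\,\|\Lambda_2\|_{op}\le\lambda\sqrt d$. Proposition 2.1 gives the upper bound.

For the lower bound, let $m=4k+10$, and let $p$ be the largest power of two with $6mp\le d$. Then $p>d/(12m)$. Apply Lemma 2 with penalty $\lambda_0=\lambda/\sqrt p$ and
$$\varepsilon=\frac{\min\{\lambda_0,1\}}{20m},\qquad\kappa=4\varepsilon.$$
Its hypothesis holds because $\kappa+\lambda_0\varepsilon\le5\varepsilon\max\{\lambda_0,1\}=\lambda_0/(4m)$. Set
$$P_0=\big(\mathbf H_p\otimes(P_\varepsilon+\Lambda_1+\Lambda_2)\big)\oplus0\ \in\ \mathcal S_0 .$$

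The matrix $\mathbf H_p\otimes\Lambda_1$ is normal to the box at $\mathbf H_p\otimes P_\varepsilon$. The matrix $\mathbf H_p\otimes\Lambda_2$ has operator norm at most $\lambda$, and
$$\langle\mathbf H_p\otimes\Lambda_2,\mathbf H_p\otimes P_\varepsilon\rangle=p^2\lambda_0\|P_\varepsilon\|_*=\lambda\|\mathbf H_p\otimes P_\varepsilon\|_* .$$
These two matrices certify that $P^*=(\mathbf H_p\otimes P_\varepsilon)\oplus0$. By (2), every $X\in\mathcal M_k(P_0)$ satisfies
$$\|X-P^*\|^2\ge16\varepsilon^2p^2m=\frac{p\min\{\lambda^2,p\}}{25m}\gtrsim\min\Big\{\lambda^2,\frac dk\Big\}\frac d{k^2}.\qquad∎$$

## EC.3. Proof of Theorem 3

The upper bound follows from Proposition 2.1 and Theorem 1.

For the lower bound, the distance $\|P_0-P^*\|$ must be small, so the two dual variables must nearly cancel. We achieve this with the offset $\Gamma$.

Let $m=4k+10\le14k$ and $q=\lfloor d/(64m)\rfloor\ge2$. Then $d/128\le qm\le d/64$. Write $O=u_0u_0^T$, $Q'=Q-u_0f_0^T$ and $t=10m$. We use the numbers $w_j$ and the matrix $N$ of (EC.7) below. They satisfy $w_0=0$, $|w_j|\le m$, and $|N|\le\frac m2A$ entrywise.

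**Step 1: a point and a direction.** Define
$$\begin{aligned}
\bar P&=\Gamma\otimes(A+4Q)+4s(\Gamma-I)\otimes Q'\\
&=\Pi\otimes\big(\tfrac q2A+2qQ+2s(q-2)Q'\big)-(I-\Pi)\otimes4sQ',\\[2pt]
\bar Z&=I\otimes Z+(\Gamma-I)\otimes O\\
&=\Pi\otimes\big(Z-O+\tfrac q2O\big)+(I-\Pi)\otimes(Z-O).
\end{aligned}\tag{EC.2}$$
These matrices have order $6qm\le d/2$. Also $\|\bar P\|_*\le22qm+16sqm\le d/2$, so $\bar P^+$ is defined.

Let $0\le\varepsilon\le s$. With respect to the $q$ copies, the diagonal blocks of $\bar P+\varepsilon\bar Z$ equal $A+4Q+\varepsilon Z$. The other blocks equal $\Gamma_{xx'}(A+4Q+4sQ'+\varepsilon O)$. By (EC.1), their entries are at most $(1-2s)(1+2s)$ in absolute value. Hence
$$\|\bar P+\varepsilon\bar Z\|_\infty\le1.\tag{EC.3}$$

Pass to an orthonormal eigenbasis of $\Pi$. By (EC.2), $\bar P$ is the sum of $\Pi\otimes\frac q2A$ and at most $2qm$ terms $\zeta u_jf_j^T$ or $\zeta f_jv_j^T$, with $|\zeta|\ge4s$. All these summands have mutually orthogonal row spaces and mutually orthogonal column spaces, so their nuclear norms add.

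Adding $\varepsilon\bar Z$ replaces $\zeta f_j$ in the two kinds of terms by $\zeta f_j+\varepsilon'u_j$ and $\zeta f_j+\varepsilon'v_j$, respectively, with $0\le\varepsilon'\le q\varepsilon$. This accounts for all of $\varepsilon\bar Z$, because $O$ is absent from $\bar Z$ exactly where $u_0f_0^T$ is absent from $\bar P$. Each term's nuclear norm grows by at most $\varepsilon'^2/(2|\zeta|)\le q^4\varepsilon^2/8$. Thus
$$\|\bar P+\varepsilon\bar Z\|_*\le\|\bar P\|_*+\nu,\qquad\nu:=mq^5\varepsilon^2.\tag{EC.4}$$

**Step 2: dual variables.** Define
$$\begin{aligned}
\Lambda_1&=I\otimes(mA+N+tQ'),\\
\Lambda_2&=\Pi\otimes t(\operatorname{pol}A+Q)-(I-\Pi)\otimes(mA+tQ'+2mO)+I\otimes2\sum_jw_jv_ju_j^T .
\end{aligned}$$
The matrix $\Lambda_1$ is supported where $|\bar P|=1$ and has the sign of $\bar P$ there. It is therefore normal to the box at $\bar P$.

In each eigenspace of $\Pi$, the terms of $\Lambda_2$ have mutually orthogonal row spaces and mutually orthogonal column spaces. For the term $O$, this uses $w_0=0$ and the absence of $u_0f_0^T$ from $Q'$. Every term has operator norm at most $t$, so $\|\Lambda_2\|_{op}\le t$. Comparison with (EC.2) gives $\langle\Lambda_2,\bar P\rangle=t\|\bar P\|_*$. Consequently
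$$G:=(\Lambda_1+\Lambda_2)\oplus tR\ \in\ N_{C_1\cap C_2}(\bar P^+).$$

We have $\langle\Lambda_1,\bar Z\rangle=0$, since the supports are disjoint. The only term of the form $u_ju_j^T$ or $v_jv_j^T$ in $\Lambda_2$ is a multiple of $(I-\Pi)\otimes O$, which does not occur in $\bar Z$. Hence $\langle\Lambda_2,\bar Z\rangle=0$ as well.

By (EC.7),
$$\Lambda_1+\Lambda_2=\Pi\otimes\big(t\operatorname{pol}A+tQ+mA+tQ'+2mO\big)-I\otimes Z.\tag{EC.5}$$
The first term has rank at most $12m$ and operator norm at most $5t$. Therefore
$$\|G\|^2\lesssim m^2(m+r)+qm.\tag{EC.6}$$

**Step 3: the input and its projection.** Take $\varepsilon=d^{-5}$ and set
$$P^\circ=\bar P^++\varepsilon(\bar Z\oplus0),\qquad P_0=P^\circ+\varepsilon G .$$
The terms $I\otimes Z$ in (EC.2) and (EC.5) cancel, so $P_0\in\mathcal S_0$.

By (EC.3) and (EC.4), the matrix $P'=P^\circ-(\nu/\ell)(0\oplus R)$ lies in $C_1\cap C_2$. By Step 2, $\langle G,P^\circ-P^*\rangle\ge0$. It follows that
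$$\varepsilon^2\|G\|^2+\|P^\circ-P^*\|^2\le\|P_0-P^*\|^2\le\|P_0-P'\|^2=\varepsilon^2\|G\|^2+2\varepsilon t\nu+\nu^2/\ell .$$
Since $qm\le d$ and $d\ge2000$,
$$2\varepsilon t\nu+\nu^2=\varepsilon^2qm\,(20\varepsilon mq^4+\varepsilon^2mq^9)\le\varepsilon^2qm/4 .$$
Thus $\|P^\circ-P^*\|\le\frac12\varepsilon\sqrt{qm}$, and (EC.6) gives
$$\|P_0-P^*\|^2\lesssim\varepsilon^2\big(m^2(m+r)+qm\big).$$

For $X\in\mathcal M_k(P_0)$, equation (2) gives $\|X-P^\circ\|\ge\varepsilon\sqrt{qm}$. Hence $\|X-P^*\|^2\ge\varepsilon^2qm/4$. Taking $X=P_0$ shows that $P_0$ is infeasible. Dividing the two bounds, and using $qm\ge d/128$ and $m\le14k$, proves the theorem. ∎

## EC.4. Proof of Theorem 1

Let $P\in C_1\cap C_2$ and $\Lambda_i\in N_{C_i}(P)$. Then $\langle\Lambda_1,P\rangle\ge0$ and $\langle\Lambda_2,P\rangle=\tau\|\Lambda_2\|_{op}$. Hence
$$\tau\|\Lambda_2\|/\sqrt d\le\langle\Lambda_1+\Lambda_2,P\rangle\le\sqrt{d_1d_2}\,\|\Lambda_1+\Lambda_2\| .$$
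That is, $\|\Lambda_2\|\le\sqrt{d/r}\,\|\Lambda_1+\Lambda_2\|$. Applying this to unit normals and to dual solutions gives both upper bounds.

For the lower bounds, let $q=\lfloor d/8\rfloor$ and $B=((1+s)\Gamma-sI)^+$. By (EC.1), $B$ lies in the box, and only the $q$ diagonal entries of its first block are at the boundary. That block has a positive eigenvalue on the range of $\Pi$ and the eigenvalue $-s$ on its complement. So
$$N_1=I_q\oplus0\in N_{C_1}(B),\qquad N_2=\operatorname{pol}B=(2\Pi-I)\oplus R\in N_{C_2}(B).$$

Here $\|N_2\|^2=q+\ell$ and $\|N_1+N_2\|^2=8+\ell$. The unit normals $n_i=N_i/\|N_i\|$ therefore satisfy
$$\|n_1+n_2\|\le\frac{2\|N_1+N_2\|}{\|N_2\|}\lesssim\sqrt{r/d}.$$
This proves $C(C_1,C_2)\gtrsim d/r$.

Now take $P_0=B+N_1+N_2$, so that $P^*=B$. In any dual solution, $\Lambda_1$ vanishes outside the first block. Also $\Lambda_2=tN_2+W$ for some $t\ge0$, where the row and column spaces of $W$ are orthogonal to those of $B$. Taking the inner product of $\Lambda_1+\Lambda_2=N_1+N_2$ with $0\oplus R$ gives $t=1$. Hence $\|\Lambda_2\|^2\ge q\gtrsim(d/r)\|P_0-P^*\|^2$. ∎

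## EC.5. Proof of Theorem 2

Keep $B,n_1,n_2$ from Section EC.4. Write $n_1+n_2=2\gamma z$ with $\|z\|=1$. Then $\langle z,n_i\rangle=\gamma$ and $0<\gamma^2\lesssim r/d$.

Consider the span of $\Pi\oplus0$, $I\oplus0$ and $0\oplus R$. For $X$ in this span and close to $B$, clipping subtracts a multiple of $N_1$. Projection onto $C_2$ lowers all nonzero singular values equally, so it subtracts a multiple of $N_2$. Thus
$$\operatorname{Proj}_{C_i}(X)=X-\langle n_i,X-B\rangle_+\,n_i .$$

Take $P_0=B+p_0z$ with $p_0>0$, so that $P^*=B$. For small enough $p_0$, this formula applies throughout the first $1/(4\beta\gamma^2)$ iterations.

The update of $P$ in (3) is equivalent to $2(P^{k+1}-P_0)=U_1^{k+1}+U_2^{k+1}$. By induction, $P^k=B+p_kz$ and $U_i^{k+1}=\beta(P^k-P^{k+1}-\mu_kn_i)$, where $\mu_0=\gamma p_0$ and
$$p_0-p_{k+1}=\frac\beta{1+\beta}(p_0-p_k+\gamma\mu_k),\qquad\mu_{k+1}=\big(\mu_k+\gamma(2p_{k+1}-p_k)\big)_+ .$$
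For $k\le1/(4\beta\gamma^2)$, a second induction gives
$$0\le p_0-p_k\le2\beta\gamma^2p_0k,\qquad0\le\mu_k\le2\gamma p_0(k+1).$$
Hence $p_k\ge p_0/2$ throughout this range. The same bound holds for averages of the $p_k$. ∎

## EC.6. Proof of Lemma 1

In the colored orthonormal basis, $\mathcal S_l$ consists of all block diagonal matrices with one block per color. It is therefore closed under products and transposes. It contains $\mathbf J_{d_1\times d_2}$, $\operatorname{diag}(I,0)$ and $\operatorname{diag}(0,I)$.

For entrywise maps, regard each cell as a group $\{\pm1\}^i$ with $i\in\{0,1,2\}$. Its basis vectors are multiples of its characters. Fix two cells, possibly equal, and let $E_l$ be the set of pairs of their characters that have the same color at stage $l$. The corresponding block of any matrix in $\mathcal S_l$ has Fourier support in $E_l$.

Functions with Fourier support in a given subgroup are exactly those that are constant on the cosets of its annihilator. This class is closed under arbitrary entrywise maps. It therefore suffices to show that the subgroup generated by $E_l$ lies in $E_{l+1}$.

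Each color occurs at most once in a cell. If the two cells share at most one color other than neutral, then $E_l$ is already a group of order one or two.

Otherwise, since $m\ge3$, they are link cells with the same index $j$. Then $E_l$ lies in the group
$$E=\{(e_j,e_j),(a_j,a_j),(b_j,b_j),(y_j,y_j)\}.$$
If both are row cells or both are column cells, then $E_l=E$. For a row cell and a column cell, there are two cases.

- Neither $j-1$ nor $j$ has been merged at stage $l$. Then $E_l=\{(e_j,e_j),(y_j,y_j)\}$, which is a group.
- At least one has been merged. Then both are merged at stage $l+1$, so $E_{l+1}=E$.

This proves $\operatorname{Ent}(\mathcal S_l)\subset\mathcal S_{l+1}$, separately on each pair of cells. If $P_0\in\mathcal S_1$, induction gives $\mathcal M_k(P_0)\subset\mathcal S_{k+2}$.

Finally, write $Z=\sum_j(b_jb_j^T+a_{j+1}a_{j+1}^T)$. The $j$th summand has squared norm two. It lies in $\mathcal S_{k+2}$ if $j$ has been merged, and is orthogonal to $\mathcal S_{k+2}$ otherwise. Exactly $m-(2k+5)=m/2$ indices remain unmerged. This gives the distance in (2). ∎

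## EC.7. Proof of Lemma 2

Let $w_0=0$ and $w_j=m-2j$ for $1\le j\le m-1$. Define
$$N=2m\,u_0u_0^T-Z-2\sum_jw_jv_ju_j^T.\tag{EC.7}$$
Expanding the definitions of $u_j$ and $v_j$ gives
$$\begin{aligned}
2v_ju_j^T&=b_jb_j^T-a_{j+1}a_{j+1}^T+b_ja_{j+1}^T-a_{j+1}b_j^T,\\
2u_0u_0^T&=b_0b_0^T+a_1a_1^T+b_0a_1^T+a_1b_0^T .
\end{aligned}$$

For $j=1,\dots,m$, the diagonal block of $N$ on link cell $j$ is therefore $(m+1-2j)(a_ja_j^T-b_jb_j^T)$. It vanishes unless $\xi_1\xi_1'\ne\xi_2\xi_2'$, and its entries are at most $m/2$ in absolute value. All other nonzero entries of $N$ join neighboring link cells and are at most $m/4$ in absolute value. Thus $|N|\le\frac m2A$ entrywise.

The hypothesis implies $\varepsilon\le1/(4m)$, so $\|P_\varepsilon\|_\infty=1$. Put $\rho=\sqrt{1+\varepsilon^2}$ and write
$$Q+\varepsilon Z=\sum_j\big[u_j(f_j+\varepsilon u_j)^T+(f_j+\varepsilon v_j)v_j^T\big],\qquad W:=2\sum_jw_j(v_j-\varepsilon f_j)(u_j-\varepsilon f_j)^T .$$
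The left vectors in these two sums are mutually orthogonal, and so are the right vectors. All are orthogonal to the range of the symmetric matrix $A$. Consequently
$$\operatorname{pol}P_\varepsilon=\operatorname{pol}A+(Q+\varepsilon Z)/\rho,\qquad\|P_\varepsilon\|_*\le14m+8m\rho\le32m,\qquad\|W\|_{op}\le2m\rho^2\le4m .$$

Let $\phi=\kappa+\lambda\varepsilon/\rho\le\lambda/(4m)$, and set
$$\Lambda_1=\phi\Big(mA+N-2\varepsilon^2\sum_jw_jf_jf_j^T\Big),\qquad\Lambda_2=\lambda\operatorname{pol}P_\varepsilon+\phi W .$$
Then $\Lambda_2\in\lambda\,\partial\|P_\varepsilon\|_*$. The matrix $2\varepsilon^2\sum_jw_jf_jf_j^T$ is supported on the diagonal anchor blocks, with entries at most $m/4$ in absolute value. Hence $0\le\Lambda_1\le2m\phi A\le\lambda A$.

The matrices $A$, $\operatorname{pol}A$, $Q$, $v_jf_j^T$ and $f_ju_j^T$ lie in $\mathcal S_0$. The terms $f_jf_j^T$ cancel between $\Lambda_1$ and $\Lambda_2$. Modulo $\mathcal S_0$, we are left with
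$$\kappa Z+\Lambda_1+\Lambda_2\equiv\phi\Big(Z+N+2\sum_jw_jv_ju_j^T\Big)=2m\phi\,u_0u_0^T\equiv0.\qquad∎$$

## EC.8. Proof of Proposition 2.1

We recall the argument of Beck and Teboulle (2014). Let
$$\mathcal L(P,\Lambda)=\tfrac12\|P-P_0\|^2+\langle\Lambda,P\rangle-h^*(\Lambda),\qquad D(\Lambda)=\min_{P\in C_1}\mathcal L(P,\Lambda),$$
where $h^*$ is the convex conjugate of $h$. The minimum is attained at $P(\Lambda)=\operatorname{Proj}_{C_1}(P_0-\Lambda)$.

For a dual solution, $P(\Lambda_2)=P^*$, and $\Lambda_2$ maximizes $\mathcal L(P^*,\cdot)$. Strong convexity in $P$ then gives
$$D(\Lambda_2)\ge\mathcal L(P^*,\Lambda)\ge D(\Lambda)+\tfrac12\|P(\Lambda)-P^*\|^2 .$$

The function $-D$ is the sum of $h^*$ and a convex function with the $1$-Lipschitz gradient $-P(\Lambda)$. By Moreau's identity, Algorithm 2.1 is FISTA for this sum, with unit step and starting point zero. The FISTA guarantee (Beck 2017, Theorem 10.34) is
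$$D(\Lambda_2)-D(\Lambda^k)\le\frac{2\|\Lambda_2\|^2}{(k+1)^2}.$$
Combining the last two displays proves the proposition. ∎
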